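# On the number of derivatives needed to smooth the lower order penalty function without losing exactness

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual smoothings of the penalty function of order $v$ solve an inequality constrained problem only approximately. We determine how many derivatives of the data an infinitely differentiable smoothing must use to have exactly the same global minimizers as the problem. The smoothings considered add to the objective a function of the constraint values and of the derivatives of the data at the current point. The problems are smooth and coercive, their penalty function of order $v$ is exact, and their solutions satisfy a growth condition of integer order $r\geqslant2$. No constraint qualification is assumed. Let $s=\min\{r,\lfloor 1/v\rfloor\}$. With at least two variables and three constraints, the least sufficient order of derivatives is $\lfloor (r+s)/2\rfloor$. It is $\max\{r-1,s\}$ if the minimizers must also have positive definite Hessians. The construction keeps the exactness threshold of the nonsmooth function, and the lower bound assumes no regularity of the smoothing formula itself. Under the second order sufficient condition, gradients suffice for every $v$.

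**Keywords** constrained nonlinear programming, lower order penalty function, smooth exact penalty function, degenerate constraints, deflation

**2010 Mathematics Subject Classification** 90C30

## 0 Introduction

We study the problem

$$[P]\qquad \min f(x)\quad \text{s.t. } g_i(x)\leqslant 0,\ i=1,\dots,m,\quad x\in R^n,$$

whose data $f,g_1,\dots,g_m$ are of class $C^\infty$ unless stated otherwise. Write $f^*$ for its optimal value and $G$ for its set of global solutions. For $q>0$ and $v\in(0,1]$, let

$$\varphi_{q,v}(x)=f(x)+q\sum_{i=1}^m (g_i^+(x))^v,\qquad g_i^+=\max\{0,g_i\}.$$

For $v=1$ this is the penalty function of Zangwill [1]. For $v<1$ it is the lower order penalty function of Wu et al. [2], which is exact for more problems.

Smoothings of $\varphi_{q,v}$ were given for $v=\frac12$ in [2] and [3]. Lian [4] covered every $v\in(0,1)$ with a $C^1$ function of the form $f+q\sum_i p_{\varepsilon,v}(g_i)$. Suppose that $f$ is coercive, $G$ is finite and the second order sufficient condition holds on $G$. Corollary 1.1 of [4] then places the smoothed minimum within $\frac{5}{v+2}mq\varepsilon^v$ of $f^*$ for large $q$. A better choice of $p_{\varepsilon,v}$ cannot remove the error, since exact penalties of this form are in general nondifferentiable (see [5] and [6]).

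Fletcher [7] obtained a smooth exact penalty function by letting it depend on the gradients of the data. His idea was developed for inequality constraints in [8-11]. These results need linear independence of the active gradients or a related regularity condition, so they miss the degenerate problems for which orders $v<1$ are needed. The function of Huyer and Neumaier [12] has an extra variable, and is smooth only away from the value that this variable takes at a solution.

In this paper we find what it costs to reduce the error in [4] to zero. We allow smoothings $f+\psi$, where $\psi$ depends on the constraint values and on the derivatives of the data of orders $1,\dots,k$ at the current point. We consider coercive problems for which $\varphi_{q,v}$ is exact and whose solutions have growth order $r$ (Assumptions 1-4 below). Put

$$s=\min\{r,\lfloor 1/v\rfloor\}.\tag{0.1}$$

For $n\geqslant2$ and $m\geqslant3$, we prove that an exact $C^\infty$ smoothing exists on this class if and only if

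$$k\geqslant\Big\lfloor \frac{r+s}{2}\Big\rfloor .$$

Its Hessian can be made positive definite at the solutions, so that Newton's method converges locally quadratically, if and only if $k\geqslant\max\{r-1,s\}$. In particular, no bound on $k$ in terms of $v$ alone is possible, even for $v=1$. We also find the best Hölder class of the formula $\psi$ when fewer derivatives are allowed. We know of no published construction at this level of degeneracy, nor of published lower bounds of this kind for $k\geqslant1$.

Several tools are borrowed. The first order correction is Fletcher's [7]. Adjoining Jacobian minors repeatedly comes from singularity theory [13] and from the deflation of singular zeros [14-16]. Detecting zeros with a slowly shrinking threshold resembles active set identification [17]. The lower bound uses a gluing argument in the manner of Boman [18], and an elementary form of the principle behind Hörmander's theorem [19].

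Section 1 gives the construction and proves its exactness. Section 2 proves the matching lower bounds. Section 3 contains examples.

## 1 An exact smoothing of the lower order penalty function

Fix $n$, $m$, $v\in(0,1]$ and an integer $r\geqslant2$, and define $s$ by (0.1). The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 1** *$f(x)\to+\infty$ as $\|x\|\to\infty$.*

**Assumption 2** *$G$ is nonempty and finite.*

**Assumption 3** *For each $x^*\in G$ there is $c>0$ such that, near $x^*$,*

$$\max\{f(x)-f^*,g_1(x),\dots,g_m(x)\}\geqslant c\|x-x^*\|^r .$$

**Assumption 4** *$\varphi_{q,v}\geqslant f^*$ on $R^n$ for some $q>0$.*

Let $\mathcal P(v,r)$ be the class of problems with $C^\infty$ data that satisfy these assumptions. Let $q^*$ be the infimum of the values $q$ in Assumption 4.

For analytic data, Assumption 2 implies Assumption 3 for some $r$, by the Łojasiewicz inequality. Under Assumptions 1 and 2 it is enough to check Assumption 4 on an open neighborhood of $G$. Indeed, the rest of the set $\{f\leqslant f^*\}$ is compact and contains no feasible point.

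Let $J^k(x)$ be the vector of all $\partial^\alpha f(x)$ with $1\leqslant|\alpha|\leqslant k$ and all $\partial^\alpha g_i(x)$ with $0\leqslant|\alpha|\leqslant k$.

**Definition 1.1** *A $k$-rule is an arbitrary real function $\psi$ of the vector $J^k$. It assigns to any data the penalty function*

$$\Phi(x)=f(x)+\psi(J^k(x)).$$

*The rule produces $C^l$ functions if $\Phi\in C^l(R^n)$ for all $C^\infty$ data.*

Thus a rule has no explicit dependence on $x$ or on the value of $f$. The smoothings in [2-4] are $0$-rules.

**Definition 1.2** *A family of rules $\psi_{q,\varepsilon}$, $q,\varepsilon>0$, is exact on $\mathcal P(v,r)$ if the following holds for each problem in the class. For all large $q$, and all $\varepsilon$ below a positive bound depending on the problem and on $q$, the set of global minimizers of $\Phi_{q,\varepsilon}$ is $G$. The family is nondegenerately exact if, for these parameters, $\nabla^2\Phi_{q,\varepsilon}$ is also positive definite on $G$.*

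For $1<\gamma\leqslant2$, we say that $\psi$ is *$\gamma$-smooth* if it is differentiable and its gradient is locally Hölder continuous with exponent $\gamma-1$.

We now construct a family of $k$-rules for given $k\geqslant1$ and $\gamma\in(1,2]$. The main case is $\gamma=2$.

A *minor of size $l$* of a family of functions is a determinant $\det(\partial h_a/\partial x_{i_b})_{a,b=1}^l$, where $1\leqslant l\leqslant n$ and $h_1,\dots,h_l$ belong to the family. Define

$$\mathcal D_0=\{g_1,\dots,g_m\},\qquad \mathcal D_{j+1}=\mathcal D_j\cup\{\text{minors of }\mathcal D_j\cup\{f\}\}.$$

We regard the members of $\mathcal D_j$ as formal polynomials in $J^j$, so these finite sets do not depend on the problem. Order them so that $\mathcal D_j$ precedes $\mathcal D_{j+1}\setminus\mathcal D_j$.

A subset $S\subset\mathcal D_k$ will serve as a guess of which members vanish at a solution. To each $S$ we attach a list $H_S$ as follows. Start with the empty list $H$ and run through $S\cap\mathcal D_{k-1}$ in order. Append the current member $D$ to $H$ if some minor of $(H,D)$ of size $|H|+1$ is not in $S$. Let $H_S$ be the final list, viewed as a column vector, and let $A_S$ be its Jacobian matrix. Put

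$$E_S=\nabla f^{\mathrm T}A_S^{\mathrm T}(A_SA_S^{\mathrm T})^{-1}H_S,$$

with $E_S=0$ if $H_S$ is empty.

Fix a $C^\infty$ function $\chi:R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let

$$\delta=mq\varepsilon^v,\qquad \tau=\frac1{\log(e+1/\delta)},\qquad w_S=\prod_{D\in S}\chi\Big(\frac D\tau\Big)\prod_{D\in\mathcal D_k\setminus S}\Big(1-\chi\Big(\frac D\tau\Big)\Big),$$

and define

$$T=f+\sum_{S\subset\mathcal D_k}w_S\Big(-E_S+\frac1\tau\sum_{D\in S}|D|^\gamma\Big),\qquad U=f+q\sum_{i=1}^m\Big(\frac{g_i+\sqrt{g_i^2+\varepsilon^2}}2\Big)^v .$$

The smoothed penalty function is

$$\Phi_{q,\varepsilon}=U+\chi\Big(\frac{T-U}{\delta}\Big)(T-U).\tag{1.1}$$

**Theorem 1.1** *Formula (1.1) defines a $\gamma$-smooth $k$-rule, which is a $C^\infty$ function of $J^k$ when $\gamma=2$. For all data and all $x\in R^n$,*

$$|\Phi_{q,\varepsilon}(x)-\varphi_{q,v}(x)|\leqslant3mq\varepsilon^v .$$

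**Proof** The entries of $H_S$ and $A_S$ are polynomials in $J^k$. If $H_S$ is nonempty, one of its minors of size $|H_S|$ lies in $\mathcal D_k\setminus S$. This minor has modulus at least $\tau$ on the support of $w_S$, so $A_S$ has full row rank there. Hence $w_SE_S$, extended by zero, is a $C^\infty$ function of $J^k$. The only terms that may fail to be $C^\infty$ are the $|D|^\gamma$. They are $\gamma$-smooth, and are polynomials when $\gamma=2$.

We have $u^+\leqslant\frac12(u+\sqrt{u^2+\varepsilon^2})\leqslant u^++\frac\varepsilon2$, and $t\mapsto t^v$ is subadditive. Together with the choice of $\chi$, this gives

$$0\leqslant U-\varphi_{q,v}<\delta,\qquad |\Phi_{q,\varepsilon}-U|\leqslant2\delta.\tag{1.2}$$

The estimate follows. □

To prove exactness we use the Bochnak–Łojasiewicz inequality [20]: a real polynomial $P$ with $P(0)=0$ satisfies $|P(w)|\leqslant C\|w\|\|\nabla P(w)\|$ near $0$. Apply it to the Taylor polynomial of degree $r$ of a $C^\infty$ function $h$ with $h(0)=0$. Near $0$ we obtain

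$$|h(w)|\leqslant C\|w\|\|\nabla h(w)\|+C\|w\|^{r+1}.\tag{1.3}$$

Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be finite families of $C^\infty$ functions vanishing at $0$. We call them a *chain* if every minor of $\mathcal F_j$ that vanishes at $0$ belongs to $\mathcal F_{j+1}$. Given a chain, choose nested lists $H^j\subset\mathcal F_j$ whose gradients at $0$ form a basis of the span of the gradients of $\mathcal F_j$ at $0$. Near $0$, the sets $Z_j=\{H^j=0\}$ are manifolds with $Z_0\supset Z_1\supset\cdots$. Put $F_j=\max_{h\in\mathcal F_j}|h|$, with $F_j=0$ for an empty family.

**Lemma 1.1** *The following estimates hold near $0$.*

(i) *Let $h\in C^\infty$ and $h(0)=0$. If all minors of $(H^j,h)$ of size $|H^j|+1$ belong to $\mathcal F_{j+1}$, then*

$$|h|\leqslant C\|x\|F_{j+1}+C\|x\|^{r+1}\quad\text{on }Z_j .$$

(ii) *For $i<l$,*

$$F_i\leqslant C\|x\|^{l-i}F_l+C\|x\|^{r+1}\quad\text{on }Z_{l-1}.$$

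**Proof** If $|H^j|=n$, then $Z_j=\{0\}$ locally and (i) is trivial. Otherwise split the coordinates as $x=(y,w)$ with $\partial_yH^j(0)$ invertible. Then $Z_j$ is a graph $y=y(w)$, and the Schur complement formula gives

$$\frac{\partial}{\partial w_p}h(y(w),w)=\frac{\det\partial_{(y,w_p)}(H^j,h)}{\det\partial_yH^j}.$$

The denominator is read as $1$ if $H^j$ is empty. The right side has modulus at most $CF_{j+1}$, so (1.3) gives (i).

If $h\in\mathcal F_j$, then $\nabla h(0)$ lies in the span of the gradients of $H^j$. The minors in (i) therefore vanish at $0$ and belong to $\mathcal F_{j+1}$. Thus $F_j\leqslant C\|x\|F_{j+1}+C\|x\|^{r+1}$ on $Z_j$. Using this for $j=i,\dots,l-1$ proves (ii). □

The next lemma is where the number of derivatives is decided. The objective enters the chain $s-1$ steps later than the constraints, and this delay leads to the condition

$$\gamma(r-k)\leqslant r-s+1.\tag{1.4}$$

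Since $\gamma>1$, condition (1.4) implies $k\geqslant s$. For $\gamma=2$ it is equivalent to $k\geqslant\lfloor(r+s)/2\rfloor$.

**Lemma 1.2** *Let $[P]\in\mathcal P(v,r)$ and suppose that (1.4) holds. Let $x^*\in G$ and $S=\{D\in\mathcal D_k:D(x^*)=0\}$. Then, near $x^*$,*

$$f-E_S\geqslant f^*-C\sum_{D\in S}|D|^\gamma.\tag{1.5}$$

*If also $k\geqslant r-1$, the gradients $\nabla D(x^*)$, $D\in S$, span $R^n$.*

**Proof** We may take $x^*=0$ and $f^*=0$, and we work near $0$. Let $\mathcal F_j$ consist of the members of $\mathcal D_j$ that vanish at $0$. This is a chain with $\mathcal F_k=S$.

A member of $\mathcal D_k$ lies outside $S$ exactly when it is nonzero at $0$. So the procedure defining $H_S$ appends a function exactly when its gradient at $0$ is independent of those already chosen. We may therefore take $H^j=H_S\cap\mathcal D_j$ for $j\leqslant k-1$.

The inactive constraints are negative near $0$, so Assumptions 3 and 4 give

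$$\max\{f,F_0\}\geqslant c\|x\|^r,\qquad f\geqslant-CF_0^v.\tag{1.6}$$

*Step 1. The objective is stationary on $Z_{s-1}$.* Since $F_s=O(\|x\|)$ and $s\leqslant r$, Lemma 1.1(ii) gives $F_0=O(\|x\|^{s+1})$ on $Z_{s-1}$. If $s=r$, the first inequality in (1.6) yields $f\geqslant0$ there. If $s<r$, the second yields $f\geqslant-C\|x\|^{v(s+1)}$ there, and $v(s+1)>1$.

In both cases the restriction of $f$ to $Z_{s-1}$ has zero derivative at $0$. Hence

$$\nabla f(0)\in\operatorname{span}\{\nabla h(0):h\in H^{s-1}\}.\tag{1.7}$$

The minors of $(H^{s-1},f)$ of size $|H^{s-1}|+1$ thus vanish at $0$. They lie in $\mathcal D_s$, and so in $\mathcal F_s$.

*Step 2. The estimate on $Z=Z_{k-1}$.* By Step 1, Lemma 1.1(i) applies to $f$ with $j=s-1$. Combining it with part (ii), we obtain on $Z$

$$F_0\leqslant C\|x\|^kF_k+C\|x\|^{r+1},\qquad |f|\leqslant C\|x\|^{k-s+1}F_k+C\|x\|^{r+1}.$$

Let $x\in Z$ and $f(x)<0$. By (1.6), $F_0\geqslant c\|x\|^r$, so $\|x\|^{r-k}\leqslant CF_k$. If $k\geqslant r$, this is impossible near $0$. If $k<r$, it gives $\|x\|\leqslant CF_k^{1/(r-k)}$, and then

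$$|f|\leqslant CF_k^{(r-s+1)/(r-k)}\leqslant CF_k^\gamma$$

by (1.4). In all cases,

$$f\geqslant-CF_k^\gamma\quad\text{on }Z.\tag{1.8}$$

*Step 3. The estimate off $Z$.* If $H_S$ is empty, (1.8) already gives (1.5). Otherwise let $z$ be a point of $Z$ nearest to $x$, and put $d=x-z$ and $B=A_S^{\mathrm T}(A_SA_S^{\mathrm T})^{-1}$. The vector $d$ is normal to $Z$ at $z$, so $B(z)A_S(z)d=d$. Also $H_S(x)=A_S(z)d+O(\|d\|^2)$ and $B(x)=B(z)+O(\|d\|)$. Therefore

$$B(x)H_S(x)=d+O(\|d\|^2).$$

It follows that $\|d\|\leqslant CF_k(x)$, and hence $F_k(z)\leqslant CF_k(x)$. Using (1.8) and $\gamma\leqslant2$, we get

$$f(x)-E_S(x)=f(x)-\nabla f(x)^{\mathrm T}d+O(\|d\|^2)=f(z)+O(\|d\|^2)\geqslant-CF_k(x)^\gamma .$$

This proves (1.5).

*Step 4. The rank.* The families $\mathcal F_j\cup\{f\}$ also form a chain. Let $Z'_j$ be its manifolds. By Lemma 1.1(ii), $\max\{|f|,F_0\}=O(\|x\|^{r+1})$ on $Z'_{r-1}$. By (1.6), this manifold has dimension zero. Hence $\nabla f(0)$ and the gradients of $\mathcal F_{r-1}$ at $0$ span $R^n$. By (1.7), $\nabla f(0)$ can be omitted. Finally, $\mathcal F_{r-1}\subset S$ when $k\geqslant r-1$. □

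**Theorem 1.2** *Let $[P]\in\mathcal P(v,r)$, let (1.4) hold and let $q_1>q^*$. There is $\delta_0>0$ such that, whenever $q\geqslant q_1$ and $mq\varepsilon^v\leqslant\delta_0$,*

$$\min_{x\in R^n}\Phi_{q,\varepsilon}(x)=f^*,\qquad \operatorname*{argmin}_{x\in R^n}\Phi_{q,\varepsilon}(x)=G .$$

*If in addition $\gamma=2$ and $k\geqslant r-1$, then $\nabla^2\Phi_{q,\varepsilon}$ is positive definite on $G$.*

**Proof** Since $\varphi_{q^*,v}\geqslant f^*$, for $q\geqslant q_1$ we have

$$\varphi_{q,v}-f^*\geqslant\max\Big\{f-f^*,\ (q_1-q^*)\sum_{i=1}^m(g_i^+)^v\Big\}.$$

The right side is continuous, coercive and positive outside $G$. By Assumption 3 it is at least $c\|x-x^*\|^r$ near each $x^*\in G$. Hence, with $c$ independent of $q$,

$$\varphi_{q,v}(x)\geqslant f^*+c\min\{1,\operatorname{dist}(x,G)^r\}.\tag{1.9}$$

Choose $\theta\in(0,1]$ such that $1/\theta$ is a Lipschitz constant for all members of $\mathcal D_k$ on the unit balls around the points of $G$. If $\operatorname{dist}(x,G)\geqslant\theta\tau$, then (1.2) and (1.9) give

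$$\Phi_{q,\varepsilon}(x)\geqslant f^*+c(\theta\tau)^r-2\delta>f^*$$

for small $\delta$, because $\delta/\tau^r\to0$ as $\delta\to0$.

Now let $x^*\in G$ and $\|x-x^*\|<\theta\tau$, and take $S$ as in Lemma 1.2. Note that $\tau\to0$ as $\delta\to0$. For small $\delta$ we have $|D(x)|\leqslant\tau$ for $D\in S$, and $|D(x)|\geqslant2\tau$ for $D\in\mathcal D_k\setminus S$. So $w_S(x)=1$ and all other weights vanish. Once $1/\tau$ exceeds the constant in (1.5) by $1$,

$$T(x)=f(x)-E_S(x)+\frac1\tau\sum_{D\in S}|D(x)|^\gamma\geqslant f^*+\sum_{D\in S}|D(x)|^\gamma.\tag{1.10}$$

Suppose that $x\neq x^*$, so that $x\notin G$ for small $\delta$. If the last sum is positive, then $T(x)>f^*$. If it is zero, then $x$ is feasible and $E_S(x)=0$, so again $T(x)=f(x)>f^*$. Also $U(x)>f^*$ by (1.2) and (1.9). As $\Phi_{q,\varepsilon}(x)$ is a convex combination of $T(x)$ and $U(x)$, it exceeds $f^*$.

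At $x^*$ we have $T=f^*$ and $0\leqslant U-T<\delta$. Thus $\Phi_{q,\varepsilon}=T$ near $x^*$, and $\Phi_{q,\varepsilon}(x^*)=f^*$. This proves the first assertion.

If $\gamma=2$ and $k\geqslant r-1$, then (1.10) and the rank statement of Lemma 1.2 give $\Phi_{q,\varepsilon}(x)\geqslant f^*+c\|x-x^*\|^2$ near $x^*$. So the Hessian at $x^*$ is positive definite. □

Under the hypotheses of Corollary 1.1 of [4], the error therefore disappears as soon as gradients are allowed. Here the second order sufficient condition means that, for some KKT multiplier, the Hessian of the Lagrangian is positive on all nonzero vectors of the critical cone.

**Corollary 1.1** *Let the data be of class $C^2$. Suppose that Assumptions 1 and 2 hold, and that the second order sufficient condition holds at each point of $G$. Then Assumption 4 holds for every $v\in(0,1]$, and the function (1.1) with $k=1$ and $\gamma=2$ is of class $C^1$ and satisfies the first assertion of Theorem 1.2. For $C^\infty$ data it also satisfies the second.*

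**Proof** By Han and Mangasarian [21], a point satisfying the second order sufficient condition is a strict local minimizer of $\varphi_{q,1}$ for large $q$. The condition survives the subtraction of $c\|x-x^*\|^2$ from $f$ when $c$ is small. Hence $\varphi_{q,1}\geqslant f^*+c\|x-x^*\|^2$ near each $x^*\in G$. This gives Assumption 3 with $r=2$, and Assumption 4 for every $v\in(0,1]$.

For $C^\infty$ data, apply Lemma 1.2 with $v=1$, $s=k=1$ and $\gamma=2$. Its conclusion does not involve $v$, and the proof of Theorem 1.2 uses (1.4) only through that conclusion. Both assertions follow for every $v$.

For $C^2$ data, $J^1$ is of class $C^1$, and so is $\Phi_{q,\varepsilon}$. Only (1.8) needs a new proof, because the remaining arguments for the first assertion use two derivatives. Take $x^*=0$ and $f^*=0$. The active constraints are stationary on $Z_0$ at $0$, and so is $f$ by the KKT condition. A $C^2$ function with $h(0)=0$ and $\nabla h(0)=0$ satisfies $h(w)=\frac12w^{\mathrm T}\nabla h(w)+o(\|w\|^2)$. Using this in place of (1.3), we get on $Z_0$

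$$c\|x\|^2\leqslant\max\{|f|,F_0\}\leqslant C\|x\|F_1+o(\|x\|^2).$$

So $\|x\|\leqslant CF_1$ and $f\geqslant-C\|x\|^2\geqslant-CF_1^2$ on $Z_0$. □

**Remark** Algorithm 2.1 of [4] uses the parameters $q_j=N^jq_0$ and $\varepsilon_j=\eta^j\varepsilon_0$, with $N>1$. If $N\eta^v<1$, then in the setting of Theorem 1.2 or Corollary 1.1 the global minimizers of $\Phi_{q_j,\varepsilon_j}$ are exactly the solutions of $[P]$ from some $j$ on. These are results on global minimizers, and other stationary points may exist. Formula (1.1) has very many terms and $\delta_0$ depends on the problem, so we make no claim of numerical efficiency.

## 2 A matching lower bound

A rule is an arbitrary function, and only the penalty functions that it produces are required to be smooth. We first show that this requirement forces enough regularity for a Taylor expansion.

For $u\in C^\infty(R,R^2)$, write $\sigma_tu=(u(t),u'(t),\dots,u^{(k)}(t))\in R^{2k+2}$.

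**Lemma 2.1** *Let $h:R^{2k+2}\to R$ be any function. Suppose that $h_u(t)=h(\sigma_tu)$ is of class $C^{4k+3}$ for every $u\in C^\infty(R,R^2)$. Then $h$ is of class $C^2$ near the origin.*

**Proof** Put $L=2k+1$ and $M=2L+1=4k+3$. Let $V$ be the space of polynomial maps $R\to R^2$ of degree at most $L$, normed by the largest modulus of a coefficient.

*Step 1. Uniform bounds.* We claim that, for some $\rho>0$,

$$|h_u^{(j)}(t)|\leqslant C\qquad(u\in V,\ \|u\|\leqslant\rho,\ |t|\leqslant1,\ 0\leqslant j\leqslant M).\tag{2.1}$$

Translations by $|t|\leqslant1$ are uniformly bounded operators on $V$, so it suffices to treat $t=0$. If the claim fails, there are $u_i\in V$ with $\|u_i\|\leqslant2^{-i^2}$ and $\max_{j\leqslant M}|h_{u_i}^{(j)}(0)|\geqslant i$. Set

$$u(t)=\sum_{i\geqslant1}\chi\big(2^{i+3}(t-2^{-i})\big)\,u_i(t-2^{-i}).$$

The terms have disjoint supports, and the series converges uniformly with all its derivatives. So $u\in C^\infty$ and $h_u\in C^M$. But the values $h_u^{(j)}(2^{-i})=h_{u_i}^{(j)}(0)$, $j\leqslant M$, are unbounded. This contradiction proves (2.1).

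*Step 2. Continuity.* For $\zeta\in R^{2k+2}$, let $P_\zeta$ be the polynomial of degree at most $k$ with $\sigma_0P_\zeta=\zeta$. Let $W=\{\xi\in V:\sigma_0\xi=0\}$. By Hermite interpolation, $\sigma_t:W\to R^{2k+2}$ is bijective for $0<t\leqslant1$. Rescaling from $t=1$ shows that its inverse $Q_t$ satisfies $\|Q_t\|\leqslant Ct^{-L}$.

Given small $\zeta\neq\zeta'$, put

$$t=\|\zeta-\zeta'\|^{1/(2L)},\qquad u=P_\zeta,\qquad \tilde u=P_{\zeta'}+Q_t\sigma_t(P_\zeta-P_{\zeta'}).$$

The last term has norm at most $C\|\zeta-\zeta'\|^{1/2}$, so (2.1) applies to both $u$ and $\tilde u$. Moreover $\sigma_0u=\zeta$, $\sigma_0\tilde u=\zeta'$ and $\sigma_tu=\sigma_t\tilde u$. Hence $|h(\zeta)-h(\zeta')|\leqslant Ct$.

Thus $h$ is bounded and continuous on a ball $B$ around $0$. Decrease $\rho$ so that $\sigma_tu\in B$ for all $u$ and $t$ in (2.1).

*Step 3. Averaging.* Let $\mu$ be a $C^\infty$ probability density on $W$ supported in $\{\|\xi\|\leqslant\rho/2\}$. Let $B'$ be a ball around $0$ on which $\|P_\zeta\|<\rho/2$. For $\zeta\in B'$ and $0\leqslant t\leqslant1$, define

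$$K_t(\zeta)=\int_Wh(\sigma_t(P_\zeta+\xi))\,\mu(\xi)\,d\xi .$$

Then $K_0=h$. For $t>0$, a translation of $\xi$ gives

$$K_t(\zeta)=\int_Wh(\sigma_t\xi)\,\mu(\xi-Q_t\sigma_tP_\zeta)\,d\xi,$$

where only the values of $h$ on $B$ contribute. So $K_t$ is of class $C^\infty$, and $\|K_t\|_{C^l(B')}\leqslant C_lt^{-Ll}$ for every $l$.

For $0<t\leqslant1/M$, let

$$Y_t=\sum_{i=1}^M(-1)^{i+1}\binom Mi K_{it}.$$

Up to sign, $h-Y_t$ is an average of $M$th differences, with step $t$, of the functions $h_{P_\zeta+\xi}$. By (2.1), $|h-Y_t|\leqslant Ct^M$ on $B'$.

Apply the interpolation inequality $\|e\|_{C^2}\leqslant C\|e\|_{C^0}^{1-2/l}\|e\|_{C^l}^{2/l}$ on $B'$ to $e=Y_t-Y_{t/2}$, with $l=4M$. It gives

$$\|Y_t-Y_{t/2}\|_{C^2(B')}\leqslant Ct^{M-1/2-2L}=Ct^{1/2}.$$

Hence $Y_{2^{-i}/M}$ converges in $C^2(B')$ as $i\to\infty$, and its limit is $h$. □

Let $n\geqslant2$ and $m\geqslant3$. Write $x=(x_1,x_2,z)$ with $z\in R^{n-2}$, and put

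$$a=r-s+1 .$$

Fix a $C^\infty$ function $\omega\geqslant0$ that vanishes near $0$ and equals $\|x\|^2$ for large $\|x\|$. For $\alpha,\beta\in\{-1,1\}$, consider

$$[P_{\alpha,\beta}]\qquad\begin{aligned}\min\ &f(x)=x_2+\omega(x),\\ \text{s.t. }&g_1(x)=(\alpha x_1^a-x_2)^s\leqslant0,\\ &g_2(x)=\|z\|^2+\beta x_1^r\leqslant0,\\ &g_3(x)=\|z\|^2-\beta x_1^r\leqslant0,\end{aligned}$$

with $g_i\equiv-1$ for $i>3$.

**Lemma 2.2** *These four problems belong to $\mathcal P(v,r)$, and each has $G=\{0\}$.*

**Proof** The objective is coercive. The origin is feasible, and every feasible point has $x_1=0$, $z=0$ and $x_2\geqslant0$. So $G=\{0\}$ and $f^*=0$.

Near $0$, let $\nu=\max_ig_i^+\leqslant1$. Then $|x_1|^r+\|z\|^2\leqslant\nu$ and $\alpha x_1^a-x_2\leqslant\nu^{1/s}$. Since $as-r=(s-1)(r-s)\geqslant0$, we get

$$-f=-x_2\leqslant\nu^{1/s}+\nu^{a/r}\leqslant2\nu^{1/s}.$$

As $1/s\geqslant v$, Assumption 4 holds near $0$, and hence on $R^n$.

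Let $\lambda=\max\{f,g_1,\dots,g_m\}$, so that $\nu\leqslant\lambda\leqslant1$ near $0$. The estimates above and $x_2\leqslant\lambda$ show that $|x_1|$, $|x_2|$ and $\|z\|$ are at most $2\lambda^{1/r}$. This is Assumption 3. □

**Theorem 2.1** *Let $\psi$ be a $k$-rule, and let $\Phi_{\alpha,\beta}$ be the penalty function that it assigns to $[P_{\alpha,\beta}]$. Suppose that the origin is a local minimizer of all four functions $\Phi_{\alpha,\beta}$.*

(i) *If $\psi$ produces $C^{4k+3}$ functions, then $k\geqslant\lfloor(r+s)/2\rfloor$.*

(ii) *If, in the situation of (i), all four Hessians at the origin are positive definite, then $k\geqslant\max\{r-1,s\}$.*

(iii) *If $\psi$ is $\gamma$-smooth with $1<\gamma\leqslant2$, then $\gamma(r-k)\leqslant r-s+1$.*

**Proof** All conclusions hold if $k\geqslant r$, so let $k<r$. For arbitrary $\phi,w\in C^\infty(R)$, consider the data

$$f=x_2,\qquad g_1=(\phi(x_1)-x_2)^s,\qquad g_2=\|z\|^2+w(x_1),\qquad g_3=\|z\|^2-w(x_1),$$

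with $g_i\equiv-1$ for $i>3$, and the curve $\Gamma(t)=(t,\phi(t),0)$. We have

$$g_1(\Gamma(t)+d)=\big(\phi(t+d_1)-\phi(t)-d_2\big)^s .$$

Each of the $s$ factors vanishes at $d=0$. So the Taylor expansion in $d$ does not contain $\phi(t)$, and for $j\geqslant1$ it contains $\phi^{(j)}(t)$ only in terms of degree at least $j+s-1$. Consequently $J^k(\Gamma(t))$ is a fixed polynomial function of

$$\zeta(t)=\big(\phi'(t),\dots,\phi^{(k-s+1)}(t),\ w(t),\dots,w^{(k)}(t)\big),$$

where the first group is absent if $k<s$. Let $h$ be the composition of $\psi$ with this polynomial map. Then

$$\Phi(\Gamma(t))=\phi(t)+h(\zeta(t)).\tag{2.2}$$

In case (iii), $h$ is $\gamma$-smooth. In cases (i) and (ii), regard $h$ as a function of $\sigma_t(\phi,w)$ that ignores some coordinates. By (2.2) it satisfies the hypothesis of Lemma 2.1, so it is of class $C^2$ near $0$. In these two cases we put $\gamma=2$. In every case there is then a linear form $\ell$ with

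$$h(\zeta)=h(0)+\ell(\zeta)+O(\|\zeta\|^\gamma).$$

Near the origin, $[P_{\alpha,\beta}]$ has the above data with $\phi(t)=\alpha t^a$ and $w(t)=\beta t^r$. Hence $\zeta(t)=\alpha\zeta_1(t)+\beta\zeta_2(t)$, where $\zeta_1$ and $\zeta_2$ do not depend on the signs. Both are $O(|t|^{r-k})$, because $a-(k-s+1)=r-k$. The entries of $\zeta_1$ are polynomials of degree less than $a$. Thus

$$p(t)=t^a+\ell(\zeta_1(t))$$

is a monic polynomial of degree $a$. Writing $\Gamma_\alpha(t)=(t,\alpha t^a,0)$, we obtain from (2.2)

$$\Phi_{\alpha,\beta}(\Gamma_\alpha(t))-\Phi_{\alpha,\beta}(0)=\alpha p(t)+\beta\ell(\zeta_2(t))+O(|t|^{\gamma(r-k)}).\tag{2.3}$$

The left side is nonnegative for small $t$. Averaging over $\beta$ gives $\alpha p(t)\geqslant-C|t|^{\gamma(r-k)}$ for both values of $\alpha$. Therefore $|p(t)|\leqslant C|t|^{\gamma(r-k)}$. A monic polynomial of degree $a$ vanishes at $0$ to order at most $a$, so

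$$\gamma(r-k)\leqslant a=r-s+1 .$$

This proves (iii), and with $\gamma=2$ it proves (i).

In case (ii), the left side of (2.3) is at least $ct^2$ for small $t$. Averaging over both signs gives $ct^2\leqslant C|t|^{2(r-k)}$, so $k\geqslant r-1$. By (i), $k\geqslant s$ as well. □

We can now state the main result.

**Theorem 2.2** *Let $n\geqslant2$, $m\geqslant3$ and $v\in(0,1]$. Let $r\geqslant2$ and $k\geqslant0$ be integers, and let $s=\min\{r,\lfloor1/v\rfloor\}$.*

(i) *There is a family of $k$-rules that produce $C^\infty$ functions and that is exact on $\mathcal P(v,r)$ if and only if $k\geqslant\lfloor(r+s)/2\rfloor$.*

(ii) *There is such a family that is nondegenerately exact if and only if $k\geqslant\max\{r-1,s\}$.*

(iii) *For $1<\gamma\leqslant2$, there is a family of $\gamma$-smooth $k$-rules that is exact on $\mathcal P(v,r)$ if and only if $\gamma(r-k)\leqslant r-s+1$.*

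*Whenever a family exists, (1.1) provides one that is within $3mq\varepsilon^v$ of $\varphi_{q,v}$, and that is exact for every $q>q^*$ once $\varepsilon$ is small.*

**Proof** Sufficiency and the last statement follow from Theorems 1.1 and 1.2. For (ii), note that $\max\{r-1,s\}\geqslant\lfloor(r+s)/2\rfloor$.

Conversely, let a family have the stated property. By Lemma 2.2 and Definition 1.2, one pair $(q,\varepsilon)$ works for all four problems $[P_{\alpha,\beta}]$. Apply Theorem 2.1 to the rule $\psi_{q,\varepsilon}$. □

**Remark** The lower bounds do not use convergence to $\varphi_{q,v}$, so they apply to every penalty function of the form in Definition 1.1. For $s\leqslant k<\lfloor(r+s)/2\rfloor$, part (iii) says that the best smoothness of the formula is exactly $\gamma=(r-s+1)/(r-k)$. We do not claim that the number $4k+3$ in Theorem 2.1 is optimal.

## 3 Examples

Table 1 evaluates Theorem 2.2 for the three orders $v$ tested in [4].

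Table 1 Least $k$ for an exact / a nondegenerately exact $C^\infty$ smoothing ($n\geqslant2$, $m\geqslant3$)

| | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|---|
| $v=\frac23$ | 1 / 1 | 2 / 2 | 2 / 3 | 3 / 4 | 3 / 5 |
| $v=\frac12$ | 2 / 2 | 2 / 2 | 3 / 3 | 3 / 4 | 4 / 5 |
| $v=\frac13$ | 2 / 2 | 3 / 3 | 3 / 3 | 4 / 4 | 4 / 5 |

The next two examples show the form of (1.1) near a solution, for $\gamma=2$ and small $\delta$.

**Example 3.1** Consider

$$\min\ f(x)=x+x^2\quad\text{s.t. } g(x)=x^2\leqslant0 .$$

The solution $0$ has no KKT multiplier. Every function $f+qp(g)$ with $p$ differentiable has derivative $1$ at $0$, so no smoothing of that form is exact. The problem belongs to $\mathcal P(\frac12,2)$ with $q^*=1$. For $k=2$ we have $S=\{g,g'\}$ and $H_S=(g')$. Near $0$,

$$\Phi_{q,\varepsilon}=f-\frac{f'g'}{g''}+\frac{g^2+(g')^2}\tau=\Big(\frac4\tau-1\Big)x^2+\frac{x^4}\tau .$$

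**Example 3.2** Consider

$$\min\ f(x)=-x^4+x^6\quad\text{s.t. } g(x)=x^4\leqslant0 ,$$

which belongs to $\mathcal P(\frac23,4)$. For $k=2$ we have $S=\{g,f',g',f'',g''\}$, and $H_S$ is empty. Near $0$,

$$\Phi_{q,\varepsilon}=\Big(\frac{288}\tau-1\Big)x^4+O(x^6),$$

so the minimizer is exact but degenerate. For $k=3$ the set $S$ also contains $f'''$ and $g'''$, and $\Phi_{q,\varepsilon}=1152x^2/\tau+O(x^4)$. The minimizer is then nondegenerate, in agreement with the entry 2 / 3 of Table 1.
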